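# THE COST PER CUSTOMER MODEL OF ACQUISITION AND RETENTION: LENGTH OF THE BLITZ, AND UNIQUENESS UNDER A LOG-CONCAVITY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ditkowski showed that, in the cost per customer model of a monopoly, an optimal policy opens with a 'blitz', a period of full retention. For smooth, strictly convex costs with zero initial slope and superlinear acquisition cost, we find the length of this period up to an error bounded in the horizon $T$. Depending on the sign of one explicit number, the length is bounded, asymptotic to an explicit fraction of $T$, or $T-O(1)$. If the Legendre transform of the acquisition cost is also log-concave, as it is for power costs, the optimality system has exactly one nontrivial solution, for every finite horizon and all parameter values. This solution is the optimal policy. It has a single blitz followed by strictly decreasing retention, and an alternating iteration converges to it from every nonzero guess. Uniqueness can fail without log-concavity, and it fails in the total cost model for certain quadratic costs.

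**Mathematics Subject Classification.** 34B15, 34B60, 34E05, 49K15, 90B60.

## 1. INTRODUCTION

A firm that values its customers as assets must divide its spending between winning them and keeping them. Blattberg and Deighton [2] posed this question for a single budget, and Gupta, Lehmann and Stuart [5] brought future customers into the valuation. Later dynamic treatments include a model with limited capacity [6] and a diffusion model for subscriptions [1].

The closest work to ours is that of Ditkowski [3], who analyzed two monopoly models taken from a manuscript cited there. In both, revenue is the product of two state variables. The objective is therefore not concave, and the usual sufficiency theorems do not tell whether a solution of the optimality equations is optimal.

### 1.1. The two models

We use the normalized variables of [3]. Fix $\rho,\gamma,T>0$. A *policy* consists of an integrable acquisition rate $g\ge0$ and a measurable retention rate $r\in[0,1]$. The acquired share $a$ and the active fraction $x$ obey

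$$a'=\gamma(1-a)g,\qquad x'=-\rho(1-r)x,\qquad a(0)=0,\quad x(0)=1. \tag{1.1}$$

In the *total cost model* the firm maximizes

$$\int_0^T[ax-C(r)-K(g)]e^{-t}dt, \tag{1.2}$$

and in the *cost per customer model* it maximizes

$$E(g,r)=\int_0^T[ax(1-c(r))-(1-a)k(g)]e^{-t}dt. \tag{1.3}$$

Throughout, $c\in C^1[0,1]\cap C^2(0,1]$, $k\in C^1[0,\infty)\cap C^2(0,\infty)$, and

$$c(0)=c'(0)=k(0)=k'(0)=0,\qquad c'',k''>0\ \text{ away from }0,\qquad k'(\infty)=\infty. \tag{1.4}$$

Where stated, we also assume

$$gk'(g)-k(g)\le g^2k''(g)\qquad(g>0). \tag{1.5}$$

This says that the Legendre transform of $k$ is log-concave. It holds for every power cost $k_0g^\nu$ with $\nu>1$. It also holds whenever $k'''\ge0$, since then $k'\le gk''$. Thus it covers the third-derivative condition in [3, (1.10)] and the quadratic costs simulated there.

### 1.2. The blitz

For (1.3), Ditkowski proved that $r=1$ on some initial interval, and gave a lower bound for the later retention level [3, Props. 3.5 and 3.6]. In simulations of both models he observed an abrupt passage to a blitz covering most of $[0,T]$. Existence, uniqueness, the number of blitz intervals and their length are not settled in [3], and we know of no later work that settles them.

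Under (1.4) alone, Theorem 3.8 gives the length of the initial blitz up to a bounded error. It places the observed transition at

$$c'(1)=\rho(1-c(1))$$

and shows that its width is exponentially small in $T$. Under (1.4) and (1.5), Theorem 3.6 shows that the optimality system has one nontrivial solution, that this solution is optimal and has one blitz, and that an alternating iteration converges to it globally. No smallness of $T$, $\rho$ or $\gamma$ is required.

Several tools are classical: Legendre's completion of the square [4], Zangwill's ascent argument [10], and the link between spiralling trajectories and multiple optima, which goes back to Skiba [8]. For monotone iterations in optimal control see [7], and for convergence of sweeps under contraction hypotheses see [9]. The main new step is identity (3.17). Under (1.5), it makes the second variation definite at *every* nontrivial solution of the optimality system.

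Section 2 shows that uniqueness can fail in the total cost model. Section 3, which is independent of it, contains the main results. Conclusions follow in Section 4. We write $\kappa$ for positive constants, and $f\asymp h$ when $f/h$ lies between two such constants.

## 2. THE TOTAL COST MODEL

Let $C(r)=C_0r^2/2$ and $K(g)=K_0g^2/2$. Weak $L^2$ convergence of policies gives uniform convergence of the states, and the costs are weakly lower semicontinuous. Hence optimal policies exist. Moreover, the optimal $x$ depends continuously on $C_0$ over any interval on which the optimum is unique. The first-order conditions (compare [3, (2.24), (2.28)]) are

$$K_0g=\gamma\int_t^Te^{t-s}(1-a)x\,ds,\qquad r=\min\{1,Q/C_0\},\qquad Q=\rho\int_t^Te^{t-s}ax\,ds. \tag{2.1}$$

**Proposition 2.1.** *Fix $\rho>1/4$ and $\gamma,K_0>0$. For every sufficiently large $T$ there is a $C_0>0$ for which (1.2) has at least two optimal policies.*

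*Proof.* We first show that if an optimal policy has $r(t)=1$, then

$$\int_t^Te^{t-s}a'(s)[x(t)-x(s)]\,ds\le e^{t-T}. \tag{2.2}$$

The function $W=ax-C(r)-(1-r)Q$ satisfies $W'=a'x-(1-r)Q$. Therefore

$$W(t)=e^{t-T}a(T)x(T)+\int_t^Te^{t-s}[ax-C(r)-a'x]\,ds.$$

Compare with the policy that has the same $g$ and keeps $r=1$ after $t$. Integration by parts gives

$$\int_t^Te^{t-s}[ax-C(r)]\,ds\ge W(t)-e^{t-T}[a(T)x(t)-C(1)]+x(t)\int_t^Te^{t-s}a'\,ds.$$

These two relations imply (2.2).

Constants below are independent of $C_0$ and $T$. By (2.1), $g\le\gamma/K_0$, $Q\le\rho x$, and $g\asymp(1-a)x$ on $[0,T-1]$. Hence $a(1)$ is bounded below, and $Q\ge\kappa x$ on $[0,T-2]$. Fix $0<C_-<\kappa\le\rho$ and put $x_0=C_-/(2\rho)$. If $C_0=C_-$, then $x(T/2)=1$. If $C_0=2\rho$, then $x(T/2)\le e^{-\rho T/4}$.

Suppose the proposition fails along a sequence $T\to\infty$. By continuity, there are $C_0\in[C_-,2\rho]$ for which $x(T/2)=x_0$. Since $(1/(1-a))'\asymp x$, we have $1-a\asymp T^{-1}$ and $a'\asymp T^{-2}$ on each fixed window around $T/2$.

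Shift $T/2$ to the origin. Along a subsequence, $C_0\to C_*$, and $(x,Q)$ converges locally uniformly to a bounded solution on $\mathbb R$ of

$$x'=-\rho(1-Q/C_*)_+x,\qquad Q'=Q-\rho x.$$

Here $Q\le\rho x$, so $d=C_*-Q$ is nondecreasing and $d(0)>0$. Suppose $d\ge0$ on $(-\infty,0]$. Boundedness of $x$ forces $d(-\infty)=0$, and

$$(e^{-t/2}d)''+\left(\frac{\rho^2x}{C_*}-\frac14\right)e^{-t/2}d=0.$$

The coefficient has lower limit at least $\rho-1/4>0$ at $-\infty$. By Sturm comparison $d$ changes sign, a contradiction.

Thus $Q(t_1)>C_*$ for some $t_1<0$. For large $T$, at the original time $t=T/2+t_1$ we have $r(t)=1$ and $x(t)\ge Q(t)/\rho\ge2x_0$. The interval $[T/2,T/2+1]$ then contributes at least $\kappa T^{-2}$ to the left side of (2.2). The right side is at most $e^{-T/2}$, a contradiction. $\square$

## 3. THE COST PER CUSTOMER MODEL

Put $m=x(1-c(r))$ and $\lambda=\rho(1-r)$, and define

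$$\varphi(p)=\max_{u\ge0}\,[pu-k(u)],\qquad \psi(q)=\max_{0\le u\le1}[qu-c(u)].$$

The maximizers $G=\varphi'$ and $R=\psi'$ are continuous and nondecreasing. We set $R(+\infty)=1$. Condition (1.5) reads $\varphi\varphi''\le G^2$ on $(0,\infty)$.

*The best acquisition rate for a given $r$.* Let $p$ solve

$$p'=p+\gamma\varphi(p)-\gamma m,\qquad p(T)=0. \tag{3.1}$$

By comparison, $-\gamma c(1)\le p\le\gamma$. Integrating the derivative of $e^{-t}(1-a)p/\gamma$ gives, for every $g$,

$$E(g,r)=J(r)-\int_0^Te^{-t}(1-a)[k(g)+\varphi(p)-gp]\,dt, \tag{3.2}$$

where

$$J(r)=\int_0^Te^{-t}m\,dt-\frac{p(0)}\gamma=\int_0^Te^{-t}\varphi(p)\,dt. \tag{3.3}$$

So $g=G(p)$ is the unique best response, and its value is $J(r)$.

*The best retention rate for a given $g\not\equiv0$.* Let $v$ solve

$$v'=\min_{0\le u\le1}\{(1+\rho(1-u))v-\rho a(1-c(u))\},\qquad v(T)=0. \tag{3.4}$$

The right side is Lipschitz in $(a,v)$. Taking $u=0$ shows that

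$$v(t)\ge\rho\int_t^Te^{-(1+\rho)(s-t)}a(s)\,ds>0\qquad(t<T). \tag{3.5}$$

Let $\Gamma(r)=\max_u[vu-ac(u)]-[vr-ac(r)]\ge0$. Integrating the derivative of $e^{-t}xv/\rho$ gives, for every $r$,

$$E(g,r)=\frac{v(0)}\rho-\int_0^Te^{-t}(1-a)k(g)\,dt-\int_0^Te^{-t}x\,\Gamma(r)\,dt. \tag{3.6}$$

So the best response is the continuous function $r_g=R(v/a)$. It is unique whenever the acquisition cost is finite.

An *extremal* is a policy with $g\not\equiv0$, $g=G(p)$ and $r=r_g$. Extremals are the nontrivial solutions of the optimality system [3, (3.3)–(3.8)], with the controls truncated at their bounds.

Let $Sg$ be the best response to $r_g$, and put $j(g)=E(g,r_g)$. Then

$$E(g,r)\le j(g)\le J(r_g)\le j(Sg), \tag{3.7}$$

and the middle inequality is strict unless $Sg=g$. Let $X$ be the convex set of nonzero, nonnegative continuous functions on $[0,T]$, with the uniform norm. The fixed points of $S$ in $X$ are exactly the acquisition rates of extremals.

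### 3.1. Analysis of the extremals

**Proposition 3.1.** *An optimal policy exists, and every optimal policy is an extremal.*

*Proof.* Since $r_g(T)=0$, the corresponding $p$ is positive just before $T$. Hence $Sg\in X$ and $j(Sg)>0$. The pair $(a,v)$ never vanishes, so $g\mapsto r_g$, $S$ and $j$ are continuous on $X$.

Solutions of (3.1) are uniformly bounded and uniformly Lipschitz. Thus the closure $Y$ of $S(X)$ in $C[0,T]$ is compact. Since $j(g)\le\gamma\|g\|_{L^1}$, each set $Y_\alpha=\{g\in Y\cap X:j(g)\ge\alpha\}$ with $\alpha>0$ is compact. By (3.7), a maximizer of $j$ on a nonempty $Y_\alpha$ gives an optimal policy. The last assertion follows from (3.2) and (3.6). $\square$

**Remark 3.1.** Fix $T$, and let $\rho,\gamma,c,\varphi$ converge to admissible limits, the last two locally in $C^1$. The functions $a,x,p,v$ of optimal policies are uniformly Lipschitz, and the optimal values stay away from zero. Also $J$ is jointly continuous in $r$ and the data. Hence a subsequence of optimal policies converges uniformly to an optimal policy of the limit problem.

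For an extremal, put $w=xv/\rho$. Then $w'=w-am$ and $w(T)=0$, so

$$0\le v\le\rho\min\{1,T-t\}. \tag{3.8}$$

Define also

$$U(t)=e^{t-T}a(T)x(T)+\int_t^Te^{t-s}\varphi(p)\,ds>0.$$

**Proposition 3.2.** *Along every extremal, $p>0$ and $g>0$ on $[0,T)$, and*

$$\varphi(p)=\frac{ap'}\gamma+\lambda w+U. \tag{3.9}$$

*For optimal policies with $T\ge T_0>0$,*

$$p(0)\ge\kappa,\qquad a(t)\ge\kappa\min\{t,1\}, \tag{3.10}$$

*where $\kappa$ does not depend on $c$ or $T$.*

*Proof.* By (3.5), $r$ is locally Lipschitz on $[0,T)$. Almost everywhere, either $r'=0$ or $ac'(r)=v$. Hence $am'=-\lambda am+w\lambda'$, and

$$(\lambda w)'=\lambda w+am',\qquad \left(\frac{ap'}\gamma\right)'=gp'+\frac{ap'}\gamma-am'.$$

So $\varphi(p)-ap'/\gamma-\lambda w$ solves $u'=u-\varphi(p)$ with final value $a(T)x(T)$. This proves (3.9).

At $t=0$ we have $a=\lambda=0$, so $\varphi(p(0))=U(0)>0$. Thus $p(0)>0$, and $a>0$ on $(0,T]$. Wherever $p\le0$, (3.9) gives $p'<0$. Since $p(T)=0$, this cannot happen before $T$.

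Put $\Lambda=1+\gamma G(\gamma)$. A nonnegative solution of (3.1) satisfies $p'\le\Lambda p-\gamma m$, whence

$$p(t)\ge\gamma\int_t^Te^{-\Lambda(s-t)}m(s)\,ds. \tag{3.11}$$

Applied to $r\equiv0$, this bounds $J(0)$ below, independently of $c$ and of $T\ge T_0$. An optimal policy has $\varphi(p(0))=U(0)\ge J(0)$ and $p'\ge-\gamma$. This gives (3.10). $\square$

On $(0,T]$ put $q=v/a$ and $h=a'/a$. Then $r=R(q)$, and (3.4) becomes

$$q'=F(q)-hq,\qquad F(q)=(1+\rho)q-\rho-\rho\psi(q). \tag{3.12}$$

Note that $F'\ge1$. Along the extremal, $F(q)=(1+\lambda)q-\rho(1-c(r))$ and $F'(q)=1+\lambda$.

The initial blitz ends at $t_b=\inf\{t:r(t)<1\}$. Since $q(0+)=\infty$ and $q(T)=0$, we have $0<t_b<T$ and $q(t_b)=c'(1)$. This recovers [3, Prop. 3.5].

**Proposition 3.3.** *Assume (1.5). Along every extremal, $h'<0$ on $(0,T)$ and $q'<0$ on $(0,T]$. Thus $r=1$ exactly on $[0,t_b]$, and $r$ decreases strictly to zero on $[t_b,T]$.*

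*For optimal policies, as $t$ and $T-t$ both tend to infinity, $r(t)$ tends to the maximizer on $[0,1]$ of the lifetime value $(1-c(u))/(1+\rho(1-u))$.*

*Proof.* From now on $\varphi$ and $\varphi''$ are evaluated at $p(t)$ unless an argument is shown. Set

$$\Delta=g^2-\varphi\varphi''\ge0,\qquad \ell=\lambda w\ge0,\qquad \omega=\frac{\gamma^2e^{-t}(1-a)}{a^2}.$$

Differentiating $h=\gamma(1-a)g/a$ and using (3.9) gives

$$-e^{-t}h'=\omega\left[g^2-\varphi''\frac{ap'}\gamma\right]=\omega[\Delta+\varphi''(\ell+U)]>0.$$

Let $D=-e^{-t}axq'/\rho$. By (3.12), $q''=(1+\lambda-h)q'-h'q$. Therefore

$$-D'=\omega w[\Delta+\varphi''(\ell+U)]>0,\qquad D(T)=e^{-T}a(T)x(T)>0. \tag{3.13}$$

Hence $D>0$ and $q'<0$.

Let $q_\infty>0$ be the zero of $F$. Where $q<q_\infty$ we have $q'\le q-q_\infty$. Where $q>q_\infty$ we have $q-q_\infty\le F(q)<hq$. Thus

$$q\ge q_\infty(1-e^{t-T}),\qquad (1-h)q\le q_\infty.$$

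For optimal policies, (3.10) and the monotonicity of $h$ give $h(t)\le\log(1/\kappa)/(t-1)$ for $t>1$. Hence $r(t)\to R(q_\infty)$. Finally, $F(q)=\min_u\{(1+\rho(1-u))q-\rho(1-c(u))\}$, so $R(q_\infty)$ is the stated maximizer. $\square$

### 3.2. Uniqueness and convergence of the iteration

Fix an extremal, and let $\zeta\in L^1(0,T)$ vanish on $[0,t_b]$. When $r$ is perturbed in the direction $\zeta$, the first variations of $\log x$ and $p$ are $\xi=\rho\int_0^t\zeta$ and the solution $\pi$ of

$$\pi'=(1+\gamma g)\pi-\gamma\mu,\qquad \pi(T)=0,\qquad \mu=m\xi-xc'(r)\zeta. \tag{3.14}$$

Since $ac'(r)=v$ after $t_b$,

$$a\mu=w\xi-(w\xi)'. \tag{3.15}$$

**Proposition 3.4.** *Assume (1.5). If $\zeta\ne0$ and the right side below is finite, then*

$$\int_0^Te^{-t}(1-a)\varphi''\pi^2\,dt<\int_0^Te^{-t}ax\,c''(r)\zeta^2\,dt.$$

*Proof.* On $(t_b,T)$ we have $\lambda'=-\rho q'/c''(r)>0$. There put

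$$\Xi(t)=\int_{t_b}^t\frac{\xi'^2}{\lambda'}\,ds,\qquad \theta=\frac\xi\lambda,$$

and set $\Xi=\theta=0$ on $[0,t_b]$. Then $D\Xi'=e^{-t}axc''(r)\zeta^2$, so $0<\Xi(T)<\infty$. The Cauchy–Schwarz inequality gives $\Xi\ge\lambda\theta^2$. Integrating by parts and using (3.13), we obtain

$$\int_0^Te^{-t}axc''(r)\zeta^2\,dt\ge D(T)\Xi(T)+\int_0^T\omega[\Delta+\varphi''(\ell+U)]\ell\theta^2\,dt. \tag{3.16}$$

Let $y=a\pi/\gamma$ and $z=w\xi-y$, so that $y+z=\ell\theta$. The integrand on the left side of the proposition equals $\omega\varphi''y^2$. By (3.14) and (3.15),

$$z'=z-g\pi,\qquad z(T)=0.$$

Define

$$M=\gamma e^{-t}\,\frac{1-a}{a}\,\frac g\varphi\,z^2\ge0.$$

We have $((1-a)/a)'=-\gamma(1-a)g/a^2$ and $(g/\varphi)'=-\Delta p'/\varphi^2$. Together with (3.9), these give

$$M'=M-\omega\frac{g^2}\varphi(2yz+z^2)-\omega\Delta(\varphi-\ell-U)\frac{z^2}{\varphi^2}.$$

Substituting $g^2/\varphi=\varphi''+\Delta/\varphi$ and $y+z=\ell\theta$ yields

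$$\begin{aligned}&\omega[\Delta+\varphi''(\ell+U)]\ell\theta^2-\omega\varphi''y^2+M'\\&\qquad=M+\omega\varphi''U\ell\theta^2+\omega\Delta\left[\ell\Big(\theta-\frac z\varphi\Big)^2+\frac{Uz^2}{\varphi^2}\right]\ \ge\ 0.\end{aligned} \tag{3.17}$$

Near $0$ we have $z=-a\pi/\gamma$, so $M(0+)=0$. Since $p'(T)=-\gamma x(T)<0$, near $T$ we have $z=O(\int_t^Tg)=O(\varphi)$, so $M(T-)=0$. Integrate (3.17) over $[\delta,T-\delta]$, let $\delta\to0$, and combine with (3.16). $\square$

**Proposition 3.5.** *Assume (1.5). If $(g,r)$ is an extremal, then $r$ is a strict local maximizer of $J$ among continuous retention rates, in the uniform norm.*

*Proof.* Suppose instead that $r_n=r+\eta_n$ are admissible, $0<\|\eta_n\|_\infty\to0$, and $J(r_n)\ge J(r)$. Let $x_n,m_n,p_n$ correspond to $r_n$. Evaluating $E(g,r_n)$ by both (3.2) and (3.6) gives $J(r_n)-J(r)=A_n-\varepsilon_n^2$, where

$$A_n=\int_0^Te^{-t}(1-a)[\varphi(p_n)-\varphi(p)-g(p_n-p)]\,dt,\qquad \varepsilon_n^2=\int_0^Te^{-t}x_n\Gamma(r_n)\,dt.$$

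Thus $A_n\ge\varepsilon_n^2$, and $0<\varepsilon_n\to0$. Put $\zeta_n=\eta_n/\varepsilon_n$.

*Step 1: bounds.* We have

$$\Gamma(r_n)=a[c(r_n)-c(r)-c'(r)\eta_n]+(v-ac'(1))_+|\eta_n|. \tag{3.18}$$

On $[0,T-\delta]$, both $r$ and $a+(v-ac'(1))_+$ are bounded away from zero. So $\Gamma(r_n)\ge\kappa_\delta\eta_n^2$ there for large $n$, and $\zeta_n$ is bounded in $L^2(0,T-\delta)$.

On $[t_b,T]$, the inequalities $c(r_n)\ge(q\pm s)r_n-\psi(q\pm s)$ give, for $s>0$,

$$\Gamma(r_n)/a\ge s|\eta_n|-s[R(q+s)-R(q-s)].$$

Here $q'\le-\kappa$, and $\int_{\mathbb R}[R(u+s)-R(u-s)]\,du=2s$. So the bracket has time integral $O(s)$. Taking $s=\varepsilon_n$ shows that $\zeta_n$ is bounded in $L^1(0,T)$.

Pass to a subsequence converging weakly in every $L^2(0,T-\delta)$ to some $\zeta\in L^1(0,T)$. Since $v>ac'(1)$ on $[0,t_b)$, the last term of (3.18) forces $\zeta=0$ there. Weak lower semicontinuity gives

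$$\frac12\int_0^Te^{-t}axc''(r)\zeta^2\,dt\le1. \tag{3.19}$$

*Step 2: the limit of $A_n/\varepsilon_n^2$.* The quotients $(x_n-x)/\varepsilon_n$ tend boundedly to $x\xi$ on $[0,T)$. Also $(c(r_n)-c(r))/\varepsilon_n=c'(r)\zeta_n+o(1)$ in $L^1$. Since $c'(r(T))=0$, this tends weakly in $L^1$ to $c'(r)\zeta$. Hence $(m_n-m)/\varepsilon_n\to\mu$ weakly in $L^1$. By (3.1), $(p_n-p)/\varepsilon_n\to\pi$ pointwise and boundedly.

On $[0,T-\delta]$ we have $p>0$, and Taylor's formula applies to the integrand of $A_n$. On $[T-\delta,T]$ that integrand is at most $s[G(p+s)-G(p-s)]$, with $s=\|p_n-p\|_\infty=O(\varepsilon_n)$. Since $p'\le-\kappa$ near $T$, this part contributes $O\big(s^2G(p(T-\delta)+s)\big)$. Letting $n\to\infty$ and then $\delta\to0$, we get

$$\frac12\int_0^Te^{-t}(1-a)\varphi''\pi^2\,dt\ge1.$$

In particular $\zeta\ne0$. Together with (3.19), this contradicts Proposition 3.4. $\square$

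**Theorem 3.6.** *Assume (1.4) and (1.5). For all $\rho,\gamma,T>0$ there is exactly one extremal $(g^*,r^*)$, and it is the unique optimal policy. Its retention rate equals $1$ on $[0,t_b]$ and decreases strictly afterwards. For every $g\in X$, the iterates $S^ng$ converge uniformly to $g^*$, and $r_{S^ng}$ converges uniformly to $r^*$.*

*Proof.* Let $\bar g$ be a fixed point of $S$. For $g$ near $\bar g$, Proposition 3.5 gives

$$j(g)\le J(r_g)\le J(r_{\bar g})=j(\bar g).$$

Equality forces $r_g=r_{\bar g}$ and then $g=\bar g$. So every fixed point is a strict local maximizer of $j$.

Next, $\bar g$ has arbitrarily small open invariant neighborhoods in $X$. Given a small $\varepsilon$, choose $\delta<\varepsilon$ such that $S$ maps the $\delta$-ball about $\bar g$ into the $\varepsilon$-ball. On the compact set $Y\cap\{\delta\le\|g-\bar g\|\le\varepsilon\}$ we have $j\le j(\bar g)-\kappa$. By (3.7), the set

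$$\{g\in X:\ \|g-\bar g\|<\delta,\ j(g)>j(\bar g)-\kappa\}$$

is invariant.

After one step, every orbit lies in a compact set $Y_\alpha$. Any limit point $\bar g$ satisfies $j(S\bar g)=j(\bar g)$, and so is fixed. The invariant neighborhoods show that the whole orbit converges to it. They also show that $\Pi g=\lim S^ng$ is continuous in $g$: if $S^ng$ lies in such a neighborhood, so does $S^n\tilde g$ for all $\tilde g$ near $g$.

The set of fixed points is $\Pi(X)$, so it is connected. It is also countable, because a function on a separable metric space has at most countably many strict local maximizers. A nonempty, countable, connected metric space is a single point. Propositions 3.1 and 3.3 give the remaining assertions. $\square$

Condition (1.5) cannot be omitted from the theorem.

**Proposition 3.7.** *Take any data as in Theorem 3.6. There is a cost $\tilde k$, satisfying (1.4) and equal to $k$ on $[0,\max g^*]$, for which (1.3) has at least two optimal policies.*

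*Proof.* Let the function $p$ of the optimal policy attain its maximum at $t_1<T$. Choose a continuous $\zeta\le0$, not identically zero, with compact support in $(\max\{t_1,t_b\},T)$. Equations (3.14) and (3.15) and an integration by parts give

$$e^{-t_1}(1-a(t_1))\pi(t_1)=-\gamma\int_{t_1}^Te^{-t}\frac{a'}{a^2}\,w\xi\,dt>0.$$

So for small $\varepsilon$, the rate $r_\varepsilon=r^*+\varepsilon\zeta$ has $p_\varepsilon(t_1)\ge\max p+3\kappa\varepsilon$. By (3.6), $J(r_\varepsilon)\ge J(r^*)-O(\varepsilon^2)$.

Put $p_1=\max p+\kappa\varepsilon$ and $\varphi_s(u)=\varphi(u)+s(u-p_1)_+^3$ for $s\ge0$. The conjugate cost $k_s$ satisfies (1.4) and equals $k$ on $[0,G(p_1)]$. Let $J_s$ be the corresponding functional. It is nondecreasing in $s$, and $J_s(r^*)=J(r^*)$.

Let $p_{\varepsilon,s}$ solve (3.1) with $r_\varepsilon$ and $\varphi_s$. For large $s$, comparison gives $p_{\varepsilon,s}\le p_1+\kappa\varepsilon$. The difference $d=p_\varepsilon-p_{\varepsilon,s}\ge0$ satisfies $d'\le\Lambda d$ and $d(t_1)\ge\kappa\varepsilon$. Hence, by (3.3),

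$$J_s(r_\varepsilon)=J(r_\varepsilon)+\frac{d(0)}\gamma\ge J(r^*)-O(\varepsilon^2)+\frac{\kappa\varepsilon e^{-\Lambda T}}\gamma.$$

Fix $\varepsilon$ so small that this exceeds $J(r^*)$. Then $(g^*,r^*)$ is optimal exactly for $s$ in a bounded interval $[0,s_*]$.

For $s>s_*$, the solution of (3.1) belonging to an optimal policy must exceed $p_1$ somewhere. Otherwise its value would equal its value for $s=0$, which is at most $J(r^*)$. Let $s\downarrow s_*$ and use Remark 3.1. We obtain an optimal policy for $\tilde k=k_{s_*}$ with $\max g\ge G(p_1)>\max g^*$. $\square$

### 3.3. Estimates of the blitz length

Condition (1.5) is not needed for the estimates in this subsection or the next. Put

$$\sigma=F(c'(1))=c'(1)-\rho(1-c(1)).$$

When $c(1)<1$, define $p_*>0$ and $\beta>0$ by

$$p_*+\gamma\varphi(p_*)=\gamma(1-c(1)),\qquad \beta=\gamma G(p_*).$$

**Theorem 3.8.** *Assume (1.4), let $T\ge2$, and consider any optimal policy. If $c(1)\ge1$, then $t_b$ is bounded independently of $T$. If $c(1)<1$, then*

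$$t_b=O(1)+\begin{cases}\min\left\{\dfrac1\beta\log\dfrac1\sigma,\ \dfrac T{1+\beta}\right\},&\sigma>0,\\[2ex] \dfrac T{1+\beta},&\sigma=0,\\[2ex] \max\left\{T-\log\dfrac1{|\sigma|},\ \dfrac T{1+\beta}\right\},&\sigma<0.\end{cases} \tag{3.20}$$

*The error is bounded independently of $T$. The bound is uniform when $\rho$, $\gamma$ and constant multipliers of $c$ and $k$ range over a compact subset of $(0,\infty)^4$ on which $c(1)<1$.*

*Proof.* If $c(1)\ge1$, then $p'\ge p$ during the blitz. So $t_b\le\log(\gamma/p(0))$, and (3.10) applies.

Let $c(1)<1$ and $\tau=T-t_b$. All constants below, including those from the proof of (3.10), have the stated uniformity. Equation (3.12) gives $(e^{-t}axF(q))'=-\rho e^{-t}a'm$. Integrating from $t_b$ to $T$, we obtain

$$\frac{\sigma a(t_b)}\rho+e^{-\tau}a(T)x(T)=\int_{t_b}^Te^{t_b-s}a'm\,ds. \tag{3.21}$$

We estimate the terms of this identity.

First, $a(t_b)\ge\kappa$. For $t_b\ge1$ this is (3.10). For $t_b<1$ it follows from $a(t_b)=v(t_b)/c'(1)$, (3.5) and (3.10). By (3.8), we then have $\tau\ge\tau_0$ for a constant $\tau_0\in(0,1]$.

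On $[t_b,t_b+\tau_0]$ we have $m\ge(1-c(1))e^{-\rho}$, and $m>0$ everywhere. By (3.11), $g\asymp1$ on the first half of that interval. Thus the right side of (3.21) lies between $\kappa(1-a(t_b))$ and $1-a(t_b)$.

During the blitz, (3.1) is autonomous with equilibrium $p_*$, and its right side has slope at least $1$. Hence $|p-p_*|\le\gamma e^{t-t_b}$. Since $G$ is bounded on $[0,\gamma]$ and Lipschitz near $p_*$, we get $\gamma\int_0^{t_b}g=\beta t_b+O(1)$. So the right side of (3.21) is $\asymp e^{-\beta t_b}$.

Finally, let $y=(c'(1)-q)_+$. By (3.12), $y'\ge y-\sigma_+$ almost everywhere. Hence

$$\int_{t_b}^Ty\,dt\le c'(1)+\sigma_+\tau.$$

Since $c''(1)>0$, we have $\lambda=O(y)$. Thus $x(T)\ge\kappa$ whenever $\sigma_+\tau\le1$. In the remaining case $e^{-\tau}\le1/\tau<\sigma$, and the size of $x(T)$ does not matter. Therefore (3.21) gives

$$\sigma+e^{-\tau}\asymp e^{-\beta t_b}\quad(\sigma\ge0),\qquad e^{-\tau}\asymp|\sigma|+e^{-\beta t_b}\quad(\sigma\le0).$$

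Equivalently, in the respective cases,

$$\max\{\sigma e^{\beta t_b},\,e^{(1+\beta)t_b-T}\}\asymp1,\qquad \max\{|\sigma|e^{T-t_b},\,e^{T-(1+\beta)t_b}\}\asymp1.$$

Taking logarithms proves (3.20). $\square$

**Remark 3.2.** On such a compact parameter set, $\delta T\le t_b\le(1-\delta)T$ forces $|\sigma|=O(e^{-\delta\min\{1,\beta\}T})$. The transition is therefore exponentially narrow. Under (1.5) it is still continuous for each fixed $T$, by Remark 3.1, Theorem 3.6 and the strict monotonicity of $q$.

For the costs $c=c_0r^2/2$ and $k=k_0g^2/2$ simulated in [3], the threshold is $c_0=2\rho/(2+\rho)$, and

$$1+\beta=\sqrt{1+\gamma^2(2-c_0)/k_0}.$$

In particular, $\rho=\gamma=1$ and $c_0=k_0=2/3$ give $t_b=T/\sqrt3+O(1)$.

### 3.4. Asymptotics for large retention costs

The blitz prevented an asymptotic analysis of this model in [3]. Identity (3.9) gives the leading term of its length. Let $a^0$ and $p^0$ belong to the best response to $r\equiv0$, and put

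$$U_0=J(0)+e^{-(1+\rho)T}a^0(T),\qquad v_0=\rho\int_0^Te^{-(1+\rho)t}a^0\,dt.$$

**Proposition 3.9.** *Fix $\rho,\gamma,T$ and costs $\tilde c,k$ satisfying (1.4), and let $c=\tilde c/\varepsilon$. For optimal policies, as $\varepsilon\to0$,*

$$t_b=\frac{\varepsilon}{\gamma\tilde c(1)}\left[\varphi^{-1}\Big(U_0+v_0\frac{\tilde c(1)}{\tilde c'(1)}\Big)-\varphi^{-1}(U_0)\right]+o(\varepsilon).$$

*Proof.* We have $a(t_b)=\varepsilon v(t_b)/\tilde c'(1)$. So (3.8) and (3.10) give $t_b=O(\varepsilon)$. They also bound $q$ on compact subsets of $(0,T]$, where consequently $r\to0$ and $c(r)\le rq\to0$ uniformly.

It follows that $x\to e^{-\rho t}$ uniformly, $p\to p^0$ boundedly on $(0,T]$, and $a\to a^0$ uniformly. Hence both $U(0)$ and $U(t_b)$ tend to $U_0$. Since $ac(r)\le rv\to0$ boundedly, (3.4) gives $v(t_b)\to v_0$.

During the blitz, $p'=\gamma\tilde c(1)/\varepsilon+O(1)$ and $\lambda=0$. Evaluating (3.9) at its two ends gives

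$$\varphi(p(0))\to U_0,\qquad \varphi(p(t_b))\to U_0+v_0\tilde c(1)/\tilde c'(1).$$

The result follows from $p(t_b)-p(0)=\gamma\tilde c(1)t_b/\varepsilon+O(t_b)$. $\square$

## 4. CONCLUSIONS

In the cost per customer model, under (1.4), the duration of the opening blitz is decided by comparing the marginal cost of full retention, $c'(1)$, with its marginal return, $\rho(1-c(1))$. If the cost is larger, the duration stays bounded as $T$ grows. If it is smaller, the blitz lasts until a bounded time before closing. At equality it occupies asymptotically the fraction $1/(1+\beta)$ of the horizon.

Under (1.5) as well, any nontrivial solution of the optimality system is the optimal policy, and the firm never returns to full retention after leaving it. The policy is the limit of alternating best responses, each found by solving scalar differential equations. This convergence result concerns the continuous-time iteration; we have not estimated its rate or its discretization error.

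The two models therefore differ even for quadratic costs. The per-customer optimum is always unique. With total costs, $\rho>1/4$ and a long horizon, there is a retention cost at which the firm is indifferent between two policies.
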